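\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{addendum}{Addendum}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem*{rmks}{Remarks}

\newcommand{\VaR}{\operatorname{VaR}}
\newcommand{\ES}{\operatorname{ES}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bF}{\overline{F}}
\newcommand{\bG}{\overline{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\icx}{\le_{\mathrm{icx}}}
\newcommand{\st}{\le_{\mathrm{st}}}

\title{Risk Concentration and Diversification:\\ A Sharp Distribution-Free Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $n$ iid non-negative losses whose tail is regularly varying with index $-1/\xi$, the risk concentration under Value-at-Risk tends to $n^{\xi-1}$ as the confidence level tends to one. We ask from which level onwards this benefit can actually be obtained. For each $\xi\in(0,1)$ there is a critical level. If the range of levels starts below it, no non-negative loss distribution delivers the benefit throughout. If the range starts above it, there is a model in the Hall class for which the first-order approximation has no error at all. At the critical level one distribution remains, up to scale, and it is light-tailed. The distance of the critical level from one is of exact order $2^{-1/\xi}$ as $\xi\to0$ with $n$ fixed, and is asymptotic to $n^{\xi-1}$ as $n\to\infty$ with $\xi$ fixed. The underlying lower bound holds for Expected Shortfall with the same sharp constant.
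\end{abstract}

\section{Introduction}

A capital reduction granted for diversification is of limited use if it disappears when the confidence level is raised. Regulators, rating agencies and internal models work at different levels, so one would like a benefit that is available at all high levels at once. This paper is about how large such a benefit can be.

By a \emph{loss distribution} we mean a distribution $F$ on $[0,\infty)$ other than the point mass at zero. Let $X_1,\dots,X_n$, $n\ge2$, be independent with distribution $F$, and let $S$ be their sum. With $\VaR_\alpha(X_1)=F^\leftarrow(\alpha)=\inf\{x:F(x)\ge\alpha\}$, the \emph{risk concentration} is
\[
C_F(\alpha)=\frac{\VaR_\alpha(S)}{n\,\VaR_\alpha(X_1)},\qquad 0<\alpha<1,
\]
read as $\infty$ if the denominator vanishes. The \emph{diversification benefit} is $1-C_F(\alpha)$. If $\bF=1-F$ is regularly varying with index $-1/\xi$, written $\bF\in RV_{-1/\xi}$, then
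\begin{equation}\label{first}
C_F(\alpha)\to n^{\xi-1},\qquad \alpha\to1 .
\end{equation}
For $\xi<1$, first-order theory therefore promises a positive benefit.

\citet{DLS} showed that this promise can be far off at the levels used in practice. Under second-order regular variation and a smoothness condition they found the leading term of the error. \citet{MH} removed the smoothness condition, \citet{AHK} gave higher-order expansions for compound sums, \citet{DK} treated dependent losses, and \citet{CCLTY} study heterogeneous tails. These results describe a given model as $\alpha\to1$. They leave open how much of the error on a fixed range of levels is due to the model, and how much is present in every model.

Results valid at all levels are of a different kind. For non-negative losses, subadditivity of VaR at \emph{every} $\alpha\in(0,1)$ forces comonotonicity \citep{Moh}, and many infinite-mean losses are superadditive at every level \citep{CEW,CLW}. Once the low levels are discarded, as they are in risk management, the first of these results no longer applies. We know of no earlier sharp bound in that situation.

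\begin{exa}\label{ex:bern}
Take two independent losses that equal $1$ with probability $0.05$ and $0$ otherwise. For $95\%<\alpha\le99.75\%$ we have $C_F(\alpha)=1/2$, the smallest value possible for two non-negative losses. For $\alpha>99.75\%$ we have $C_F(\alpha)=1$, and the benefit is gone. The trivial bound $C_F\ge1/n$ can thus be attained at a single high level, and a better bound has to involve several levels.
\end{exa}

For $p\in(0,1)$ we therefore put
\begin{equation}\label{defLambda}
C_F^{\sup}(p)=\sup_{1-p<\alpha<1}C_F(\alpha),\qquad
\Lambda=n\,\inf_F C_F^{\sup}(p),\qquad
\xi_*=\frac{\log\Lambda}{\log n},
\end{equation}
with the infimum over all loss distributions. We call $\xi_*=\xi_*(n,p)$ the \emph{critical index}.

We prove that $0<\xi_*<1$ and that the infimum is attained by a distribution which is unique up to scale. Its risk concentration is constant on $(1-p,1)$, and its tail is lighter than exponential (Theorem~\ref{thm1}). The critical index marks exactly how far \eqref{first} can be improved (Theorem~\ref{thm2}). For $\xi_*<\xi<1$ there is a regularly varying model in which \eqref{first} is an identity on $(1-p,1)$. For $\xi\le\xi_*$, first-order theory overstates the benefit in every model by more than $n^{\xi_*-1}-n^{\xi-1}$ at some level in this range, and this amount is best possible. Finally we estimate the constant (Theorem~\ref{thm3}). For fixed $n$ we find $1/\xi_*=\log_2(1/p)+O(1)$ as $p\to0$. For all $n$ and all $p\le1/4$, the number $\Lambda$ is within an absolute constant of the Expected Shortfall of a binomial distribution.

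For the practitioner, the conclusion is that there is a ceiling on any benefit claimed at all levels above $1-p$ for iid non-negative losses. It depends only on $n$ and $p$, and replacing VaR by Expected Shortfall does not raise it.

Section~2 introduces the tools and Section~3 states the results. Section~4 looks at small and large portfolios. The proofs of the results are collected in the Appendix.

\section{Preliminaries}

We write $G=F^{n*}$ for the distribution of $S$, and any decoration of $F$ carries over to $X$, $S$ and $G$. The variables $B,B_1,\dots,B_n$ are Bernoulli with mean $p$, independent of each other and of all other variables, and $N=B_1+\dots+B_n$. The usual stochastic order is denoted by $\st$.

\subsection{Quantiles and tails}

Let $\lambda>1$. Since $F^\leftarrow(1-s)\le x$ if and only if $\bF(x)\le s$, the inequality $G^\leftarrow\le\lambda F^\leftarrow$ on $(1-p,1)$ is equivalent to
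\begin{equation}\label{super}
p\wedge\bG(\lambda x)\le\bF(x),\qquad x\ge0 .
\end{equation}
Likewise, $G^\leftarrow=\lambda F^\leftarrow$ on $(1-p,1)$ if and only if $p\wedge\bG(\lambda x)=p\wedge\bF(x)$ for all $x\ge0$. Both conditions are invariant under rescaling of $F$.

\begin{lem}\label{lem:pos}
If a loss distribution satisfies \eqref{super}, then $\bF(x)\ge p$ for some $x>0$.
\end{lem}

\begin{proof}
Otherwise $F(x)\le G(\lambda x)\le F(\lambda x)^n$ for all $x>0$. Choosing $x>0$ with $F(x)<1$, we obtain the contradiction $1-p<F(\lambda^{-j}x)\le F(x)^{n^j}\to0$.
\end{proof}

Replacing one summand at a time gives, for loss distributions $F_1$ and $F_2$,
\begin{equation}\label{tele}
\bG_1(y)-\bG_2(y)=\sum_{i=0}^{n-1}\E\,(\bF_1-\bF_2)(y-Z_i),\qquad Z_i\sim F_1^{i*}*F_2^{(n-1-i)*}.
\end{equation}

\begin{dfn}[Hall class]
A distribution $F$ is in the \emph{Hall class} with parameters $\xi>0$ and $\rho<0$ if
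$\bF(x)=c\,x^{-1/\xi}\bigl(1+d\,x^{\rho/\xi}+o(x^{\rho/\xi})\bigr)$ as $x\to\infty$, where $c>0$ and $d\ne0$. We denote by $\mathcal H_\xi$ the set of continuous distributions on $(0,\infty)$ in this class with $\rho=-\xi$.
\end{dfn}

\subsection{Expected Shortfall and the pooling operator}

For integrable $Y$ let $\ES_\alpha(Y)=(1-\alpha)^{-1}\int_\alpha^1\VaR_u(Y)\,du$, $0\le\alpha<1$. This functional is subadditive. For $0<s<1$ and $\sigma>0$,
\begin{equation}\label{esbounds}
\ES_{1-s}(Y)=\min_x\Bigl\{x+\frac{\E(Y-x)^+}{s}\Bigr\},\qquad
\ES_{1-s}(Y)\le\frac{\log(1/s)+\log\E e^{\sigma Y}}{\sigma}.
\end{equation}
The minimum is attained at $x=\VaR_{1-s}(Y)$ \citep{RU}, and the inequality follows from Jensen's inequality. The increasing convex order $Y\icx Y'$ holds if and only if $\ES_\alpha(Y)\le\ES_\alpha(Y')$ for all $\alpha$. It is preserved by mixtures and by independent sums; see \citet{SS}, Section~4.A.

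\begin{dfn}[Pooling operator]
For an integrable real random variable $Y$ with independent copies $Y_i$, let $\T Y$ be a random variable with quantile function
\[
u\mapsto\VaR_{1-p+pu}(B_1Y_1+\dots+B_nY_n),\qquad 0<u<1.
\]
\end{dfn}

We have $\ES_{1-s}(\T Y)=\ES_{1-ps}(\sum_iB_iY_i)$. Hence $\T$ is positively homogeneous and preserves $\icx$. Put
\[
\lambda_0=\E\,\T1=\ES_{1-p}(N).
\]
Then $\lambda_0\ge np$. Also $\lambda_0\ge1+p$, because $\PP(N\ge1)\ge p$ and $\PP(N\ge2)\ge p^2$. If $\E Y=1$, then $1\icx Y$ and so $\E\,\T Y\ge\lambda_0$.

We shall identify $\Lambda$ as an eigenvalue of $\T$. The scheme is that of nonlinear Perron--Frobenius theory, in which \eqref{defLambda} would be called a Collatz--Wielandt formula \citep{KR,LN}. For uniqueness we adapt the sliding method of \citet{BN}, sliding the scale of the distribution. The work lies in excluding atoms and in controlling the levels close to one. Other recursions that add independent copies and then truncate appear in \citet{AB} and \citet{DR}.

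\section{Main results}

Throughout this section $n\ge2$ and $p\in(0,1)$, and $\Lambda=n^{\xi_*}$ is given by \eqref{defLambda}.

\begin{thm}\label{thm1}
We have $0<\xi_*<1$, and there is a loss distribution $F_*$ with the following properties.
\begin{itemize}
\item[(i)] $C_{F_*}(\alpha)=n^{\xi_*-1}$ for all $\alpha\in(1-p,1)$. Every loss distribution $F$ that is not a rescaling of $F_*$ has $C_F(\alpha)>n^{\xi_*-1}$ for some $\alpha\in(1-p,1)$.
\item[(ii)] $F_*$ has mass $1-p$ at zero and no other atom. Its support is $\{0\}\cup[1,\infty)$. For some $c_1,c_2>0$ and all large $x$,
\[
c_1x^{1/(1-\xi_*)}\le-\log\bF_*(x)\le c_2x^{1/(1-\xi_*)}.
\]
\item[(iii)] Every loss distribution with finite mean satisfies
\[
\sup_{1-p<\alpha<1}\frac{\ES_\alpha(S)}{n\,\ES_\alpha(X_1)}\ge n^{\xi_*-1},
\]
and $F_*$ gives equality.
\end{itemize}
\end{thm}

The optimal distribution is light-tailed. Nevertheless the bound is also the right one for regularly varying models.

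\begin{thm}\label{thm2}
Let $0<\xi<1$.
\begin{itemize}
\item[(i)] Case $\xi\le\xi_*$: every loss distribution with $\bF\in RV_{-1/\xi}$ satisfies
\[
\sup_{1-p<\alpha<1}\bigl(C_F(\alpha)-n^{\xi-1}\bigr)>n^{\xi_*-1}-n^{\xi-1}.
\]
The right-hand side is the infimum of the left-hand side over $F\in\mathcal H_\xi$.
\item[(ii)] Case $\xi>\xi_*$: there is an absolutely continuous $F\in\mathcal H_\xi$ such that
\[
C_F(\alpha)=n^{\xi-1}\qquad\text{for all }\alpha\in(1-p,1).
\]
\end{itemize}
\end{thm}

The next result locates the critical index.

\begin{thm}\label{thm3}
\leavevmode
\begin{itemize}
\item[(i)] For all $n$ and $p$ we have $\xi_*\ge1/\log_2(2+2/p)$ and $\Lambda\ge\ES_{1-p}(N)$.
\item[(ii)] For fixed $n$,
\[
\frac{2}{(1+\sqrt n)^2}\le\liminf_{p\to0}\,p\,2^{1/\xi_*}\le\limsup_{p\to0}\,p\,2^{1/\xi_*}\le\frac1{2\sqrt n}.
\]
\item[(iii)] For all $n$ and all $p\le1/4$ we have $\Lambda\le\ES_{1-p}(N)+26$.
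\end{itemize}
\end{thm}

Fixing $\xi$ and varying $p$ gives the critical level $1-p_n(\xi)$ announced in the abstract.

\begin{cor}\label{cor}
The map $p\mapsto\xi_*(n,p)$ is an increasing homeomorphism of $(0,1)$. Let $p_n(\xi)$ be its inverse. For $0<\xi<1$, the requirement that $C_F\le n^{\xi-1}$ on $(1-p,1)$ is met
\begin{itemize}
\item by no loss distribution, if $p>p_n(\xi)$;
\item only by the rescalings of $F_*$, if $p=p_n(\xi)$;
\item with equality by a member of $\mathcal H_\xi$, if $p<p_n(\xi)$.
\end{itemize}
For fixed $n$, all limit points of $2^{1/\xi}p_n(\xi)$ as $\xi\to0$ lie between the two constants in Theorem~\ref{thm3}(ii). For fixed $\xi$ we have $p_n(\xi)\sim n^{\xi-1}$ as $n\to\infty$.
\end{cor}

One might suspect that the bound is caused by levels too extreme to matter. By Theorem~\ref{thm3}(ii), $\log\Lambda\sim\log2/\log_n(1/p)$ as $p\to0$ with $n$ fixed. To this order the obstruction is already present on a finite band of levels.

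\begin{addendum}
Let $p\le1/2$. If a loss distribution satisfies $C_F(\alpha)\le\lambda/n$ for $1-p<\alpha\le1-p^2/2$, then
\[
\log\lambda\ge\frac{\log2}{2+\log_n(4/p)}.
\]
On the other hand, the Bernoulli distribution with mean $p$ has $C_F(\alpha)=1/n$ for $1-p<\alpha\le1-\binom n2p^2$.
\end{addendum}

\begin{rmks}
\leavevmode
\begin{itemize}
\item[i)] The models of Theorem~\ref{thm2}(ii) lie on the line $\rho=-\xi$, which separates fast from slow convergence in \citet{DLS}. On this line their two second-order contributions can cancel. In our models the whole error cancels.
\item[ii)] The exponent $1/(1-\xi_*)$ agrees with the known asymptotics for sums of light Weibull tails; see \citet{AHLT}. One extremal light-tailed solution together with a continuum of heavier ones is a pattern familiar from quasi-stationary distributions \citep{vD}.
\item[iii)] We have no closed formula for $\Lambda$, and we do not know whether $p\,2^{1/\xi_*}$ converges. The constant $26$ has not been optimized.
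\end{itemize}
\end{rmks}

\section{Examples}

\begin{exa}[Two risks]
For $n=2$ the constants in Theorem~\ref{thm3}(ii) differ by about three per cent. For all sufficiently small $\xi$,
\[
0.343\cdot2^{-1/\xi}\le p_2(\xi)\le0.354\cdot2^{-1/\xi}.
\]
The largest benefit available at all levels above $1-p$ is
\[
1-\frac\Lambda2=\frac12-\bigl(1+o(1)\bigr)\frac{(\log2)^2}{2\log(1/p)},\qquad p\to0.
\]
The $50\%$ of Example~\ref{ex:bern} is thus approached only logarithmically. Theorem~\ref{thm3}(i) gives bounds at fixed levels. For $p=0.05$ we get $\xi_*>0.185$ and a benefit below $43.2\%$. For $p=0.001$ we get $\xi_*>0.091$ and a benefit below $46.8\%$.
\end{exa}

\begin{exa}[Large portfolios]
Fix $p\le1/4$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Theorem~\ref{thm3} and the central limit theorem give
\[
\inf_FC_F^{\sup}(p)=p+\varphi\bigl(\Phi^{-1}(p)\bigr)\sqrt{\frac{1-p}{np}}+o(n^{-1/2}),\qquad n\to\infty,
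\]
whereas $n^{\xi-1}\to0$ for every $\xi<1$. The Burr, Pareto and g-and-h models in Figure~1 of \citet{DLS} have $\xi=1/2$. For $n>400$, the inequality $\Lambda\ge np$ shows that no loss distribution at all delivers the corresponding first-order benefit at every level above $95\%$.
\end{exa}

\begin{exa}[Stable and normal laws]
For $\xi>1$, the positive strictly stable law of index $1/\xi$ has $C_F\equiv n^{\xi-1}$ on $(0,1)$, so there is no critical level. The centred normal law has risk concentration $n^{-1/2}$ on $(1/2,1)$ for every $n$. In view of the previous example, non-negativity cannot be dropped.
\end{exa}

\appendix
\setcounter{section}{1}
\setcounter{thm}{0}
\section*{Appendix}

Theorem~\ref{thm1} rests on five lemmas.

\begin{lem}\label{lem:exist}
There are $\lambda\ge\lambda_0$ and a loss distribution $F_*$ with a finite exponential moment such that
\begin{equation}\label{eigen}
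\bF_*(x)=p\wedge\bG_*(\lambda x),\qquad x\ge0.
\end{equation}
\end{lem}

\begin{proof}
Choose an integer $r\ge2$ such that $p(1+p)^k\ge(k+1)^n$ for all $k\ge r$. For $A\ge1$ let $\mathcal K$ be the set of laws of variables $Y\ge0$ with
\[
\E Y=1,\qquad \E Y^r\le A^r,\qquad \E Y^k\le k!\,A^k\quad(k>r).
\]
This set is non-empty, convex and weakly compact. On it, $\E Y^k\le A^k$ for $k\le r$.

Let $\widehat Y=\T Y/\E\,\T Y$. Since $\E\,\T Y\ge\lambda_0\ge1+p$ and $\E(\T Y)^k\le p^{-1}\E(\sum_iY_i)^k$, we have
\[
\E\widehat Y^k\le(k+1)^{-n}\,\E(Y_1+\dots+Y_n)^k,\qquad k\ge r.
\]
The multinomial expansion of the last expectation has at most $(k+1)^n$ terms, each at most $k!A^k$. So $\E\widehat Y^k\le k!A^k$.

For $k=r$, the mean value theorem applied at the largest coordinate gives $(\sum y_i)^r\le\sum y_i^r+c\sum_{i\ne l}y_i^{r-1}y_l$ with $c=c(n,r)$. Hence $\E\widehat Y^r\le3^{-n}(nA^r+cn^2A^{r-1})\le A^r$ if $A$ is large.

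Thus $Y\mapsto\widehat Y$ maps $\mathcal K$ into itself. It is weakly continuous, because weak convergence is preserved by convolution and amounts to almost everywhere convergence of quantile functions, and means converge by uniform integrability. The Schauder--Tychonoff theorem yields $Y$ with $\T Y\overset{d}{=}\lambda Y$, where $\lambda=\E\,\T Y\ge\lambda_0$. Let $F_*$ be the law of $BY$. Then $\bF_*\le p$ on $[0,\infty)$ and $G_*^\leftarrow=\lambda F_*^\leftarrow$ on $(1-p,1)$, which is \eqref{eigen}.
\end{proof}

In the next three lemmas, $F_*$ is \emph{any} loss distribution with a finite exponential moment that satisfies \eqref{eigen} for some $\lambda>1$. By Lemma~\ref{lem:pos} we may rescale it so that $\bF_*=p$ on $[0,1)$ and $\bF_*<p$ on $(1,\infty)$. By right-continuity,
\begin{equation}\label{eigen2}
\bF_*(x)=\bG_*(\lambda x),\qquad x\ge1.
\end{equation}
Let $Z\sim F_*^{(n-1)*}$. We fix $r\ge1$ with $\lambda^r>n$, and then $M>1$ so large that
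\begin{equation}\label{contr}
\vartheta:=n\lambda^{-r}\,\E(1+Z/M)^r<1.
\end{equation}

\begin{lem}\label{lem:shape}
We have $\lambda=n^\xi$ for some $\xi\in(0,1)$. The support of $F_*$ is $\{0\}\cup[1,\infty)$, and $-\log\bF_*(x)$ is of exact order $x^{1/(1-\xi)}$ as $x\to\infty$.
\end{lem}

\begin{proof}
Since $\bG_*(0)>p$, we have $\lambda\E X_*=\int_{1-p}^1G_*^\leftarrow(u)\,du<n\E X_*$. So $\gamma:=n/\lambda>1$.

Let $K$ be the support without the point $0$. It contains $1$. By \eqref{eigen2} it contains $(x_1+\dots+x_n)/\lambda$ whenever $x_i\in K\cup\{0\}$ and this number exceeds $1$. In particular $\gamma\in K$. By induction on $j$,
\[
\lambda^{-j}\bigl(n^j+i(\gamma-1)\bigr)\in K,\qquad i=0,1,\dots,n^j.
\]
These points run from $\gamma^j$ to $\gamma^{j+1}$ in steps smaller than $\gamma$. Given $x>1$, we can therefore find $y_j\in K\cap[\lambda^jx,\lambda^jx+\gamma]$. Then $\lambda^{-j}y_j\in K$ and $\lambda^{-j}y_j\to x$. Hence $K=[1,\infty)$.

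For $x\ge1$ we have $\PP(X_*\ge\gamma x)=\PP(S_*\ge nx)\ge\PP(X_*\ge x)^n$. So $\PP(X_*\ge\gamma^j)\ge p^{n^j}$. As $n=\gamma^{1/(1-\xi)}$, this is the required lower bound on $\bF_*$.

For the upper bound, \eqref{eigen2} gives $\E e^{\lambda tX_*}\le e^{\lambda t}+(\E e^{tX_*})^n$ for $t>0$. Thus $\psi(t)=2\max(e^t,\E e^{tX_*})$ satisfies $\psi(\lambda t)\le4(\psi(t)/2)^n\le\psi(t)^n$. As $\psi$ is finite near $0$, we get $\log\psi(t)\le ct^{1/\xi}$ for large $t$. Now apply Markov's inequality with $t=(x/2c)^{\xi/(1-\xi)}$.
\end{proof}

\begin{lem}\label{lem:atoms}
$F_*$ has no atom in $(0,\infty)$. In particular $\bF_*(1)=p$.
\end{lem}

\begin{proof}
Let $\nu$ be the restriction of $F_*$ to $(0,\infty)$. The restriction of $G_*$ to $(0,\infty)$ is $\nu*H$, where
\[
H=\sum_{i=0}^{n-1}(1-p)^iF_*^{(n-1-i)*}\le nF_*^{(n-1)*}
\]
as measures. Suppose that the set $\mathcal A$ of atoms of $\nu$ is not empty, and write $a(x)=\nu\{x\}$. By \eqref{eigen}, $G_*\{\lambda x\}\ge a(x)$. So
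\[
\pi(x,y)=\frac{a(y)\,H\{\lambda x-y\}}{G_*\{\lambda x\}},\qquad x,y\in\mathcal A,
\]
are the transition probabilities of a Markov chain $(\chi_j)_{j\ge0}$ on $\mathcal A$.

Let $w(x)$ be the probability that the chain started at $x$ never lies in $[1,M]$. Then $w=0$ on $[1,M]$ and $w(x)\le\sum_y\pi(x,y)w(y)$. Consequently
\[
\sum_xx^ra(x)w(x)\le\sum_{y>M}a(y)w(y)\,n\lambda^{-r}\,\E(y+Z)^r\le\vartheta\sum_yy^ra(y)w(y).
\]
The sums are finite, so $w=0$ by \eqref{contr}. By the Markov property, the chain visits $[1,M]$ infinitely often almost surely.

For $\delta>0$ put $R_\delta(x)=\nu(x,x+\delta]/a(x)$. By \eqref{eigen2},
\[
\nu(x,x+\delta]=(\nu*H)(\lambda x,\lambda x+\lambda\delta]\ge\sum_{y\in\mathcal A}H\{\lambda x-y\}\,\nu(y,y+\lambda\delta].
\]
Hence $R_\delta(x)\ge\sum_y\pi(x,y)R_{\lambda\delta}(y)$, so $R_{\lambda^j\delta}(\chi_j)$ is a non-negative supermartingale. Stop it at the first $j$ with $\lambda^j\delta\ge M$ and $\chi_j\le M$. Its value there is at least $\nu(M,M+1]$, which is positive by Lemma~\ref{lem:shape}. Optional stopping gives $R_\delta(x)\ge\nu(M,M+1]$ for every $\delta>0$. This is impossible, since $R_\delta(x)\to0$ as $\delta\to0$.
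\end{proof}

\begin{lem}\label{lem:rigid}
Every loss distribution $F$ that satisfies \eqref{super} with the same $\lambda$ is a rescaling of $F_*$.
\end{lem}

\begin{proof}
\emph{Step 1: if $\bF\ge\bF_*$ on $[0,M]$, then $\bF\ge\bF_*$ everywhere.}
Let $F_0$ have tail $\bF\wedge\bF_*$, and let $D=\bF_*-\bF_0$. Then $D\ge0$, and $D$ vanishes on $(-\infty,M]$. If $D(x)>0$, then $\bF(x)<p$, so $\bF_0(x)=\bF(x)\ge\bG(\lambda x)\ge\bG_0(\lambda x)$. By \eqref{eigen2} and \eqref{tele}, for all $x\ge0$,
\[
D(x)\le\bG_*(\lambda x)-\bG_0(\lambda x)=\sum_{i=0}^{n-1}\E D(\lambda x-Z_i),\qquad Z_i\st Z.
\]
Integration against $x^{r-1}dx$ gives
\[
\int_M^\infty x^{r-1}D(x)\,dx\le n\lambda^{-r}\int_M^\infty\E(y+Z)^{r-1}D(y)\,dy\le\vartheta\int_M^\infty y^{r-1}D(y)\,dy.
\]
The integrals are finite because $D\le\bF_*$. As $D$ is right-continuous, $D=0$.

\emph{Step 2: choice of scale.}
Consider the set of $c>0$ such that $\bF(cx)\ge\bF_*(x)$ for all $x\in[0,M]$. It is an interval, it contains all small $c$ by Lemma~\ref{lem:pos}, and it is bounded. Rescale $F$ so that its supremum is $1$. For $c<1$, Step~1 applied to a rescaling of $F$ gives $\bF(y)\ge\bF_*(y/c)$ for all $y\ge0$. Letting $c\uparrow1$, we obtain $\bF\ge\bF_*$.

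\emph{Step 3: strict inequality spreads.}
Suppose $F\ne F_*$. By right-continuity, $\bF-\bF_*$ is positive on an interval. By \eqref{tele},
\[
\Delta(y):=\bG(y)-\bG_*(y)\ge\E\,(\bF-\bF_*)(y-Z).
\]
The support of $Z$ contains $[1,\infty)$, so $\Delta(y)>0$ for all large $y$. If $x>1$ and $\Delta(\lambda x)>0$, then $\bF(x)\ge p\wedge\bG(\lambda x)>\bF_*(x)$. Since $\PP(Z=0)>0$, this implies $\Delta(x)>0$. By iteration, $\Delta>0$ on $(1,\infty)$.

In particular $\bG(\lambda x)>\bF_*(x)$ on $[1,M]$. The function $\bG$ is lower semicontinuous, and $\bF_*$ is continuous by Lemma~\ref{lem:atoms}. By compactness there is $c>1$ with $\bG(\lambda cx)>\bF_*(x)$ on $[1,M]$. Then \eqref{super} gives $\bF(cx)\ge\bF_*(x)$ on $[1,M]$. The same holds on $[0,1]$, because there $\bF(cx)\ge\bF(c)\ge\bF_*(1)=p$. This contradicts the choice of scale.
\end{proof}

Lemma~\ref{lem:rigid} shows that $\lambda=\Lambda$ for every pair $(F_*,\lambda)$ as above. From now on $\lambda$ is again a free parameter. We write $X_*=BY_*$ with $Y_*\ge1$, so that $\T Y_*\overset{d}{=}\Lambda Y_*$.

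\begin{lem}\label{lem:es}
Let $Y$ be a real random variable with $\E Y=1$. If $\T Y\icx\lambda Y$ for some $\lambda>0$, then $\lambda\ge\Lambda$.
\end{lem}

\begin{proof}
Suppose $\lambda<\Lambda$, and put $s_j=p^{n^j-1}$, $j\ge0$. By induction, $\PP(\T^j1\ge n^j)\ge s_j$. From $1\icx Y$ we get $\T^j1\icx\lambda^jY$. Therefore
\[
\ES_{1-s}(Y)\ge(n/\lambda)^j\ge n^{j(1-\xi_*)},\qquad 0<s\le s_j.
\]
By Lemma~\ref{lem:shape}, there are constants $c',c$, independent of $j$, such that
\[
\ES_{1-s}(Y_*)\le c'\bigl(1+\log(1/s)\bigr)^{1-\xi_*}\le c\,n^{j(1-\xi_*)},\qquad s_{j+1}\le s\le1.
\]
Hence $Y_*\icx cY$. Applying $\T^j$ and taking means gives $\Lambda^j\E Y_*\le c\lambda^j$ for all $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Parts (i) and (ii), and the inequalities $0<\xi_*<1$, follow from Lemmas~\ref{lem:exist}--\ref{lem:rigid}.

For (iii), suppose that $\ES_\alpha(S)\le\lambda\ES_\alpha(X_1)$ for $1-p<\alpha<1$, and hence for $\alpha=1-p$. Let $Y$ have quantile function $u\mapsto F^\leftarrow(1-p+pu)$, and rescale so that $\E Y=1$. Since $BY\st X_1$,
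\[
\ES_{1-s}(\T Y)\le\ES_{1-ps}(S)\le\lambda\ES_{1-ps}(X_1)=\lambda\ES_{1-s}(Y),\qquad 0<s\le1.
\]
Lemma~\ref{lem:es} gives $\lambda\ge\Lambda$. Equality for $F_*$ follows by integrating $G_*^\leftarrow=\Lambda F_*^\leftarrow$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
Put $\beta=1/\xi>1$, and fix $\lambda\in(\Lambda,n)$ with $\lambda\ge n^\xi$.

\emph{Step 1: a member $F_+$ of $\mathcal H_\xi$ satisfying \eqref{super}.}
Let $\lambda'=(\lambda+\Lambda)/2$ and $\eta_0=(\lambda-\lambda')/n<1$. Let $h(x)=x^{-\beta}+Ax^{-\beta-1}$ for $x\ge1$, and $h=1+A$ on $[0,1]$. The constants $A>0$ and $0<\varepsilon\le1/(1+A)$ are chosen below. Take independent variables $X_*$, $V$ and $U$, where $V\ge0$ has tail $\varepsilon h$ and $U$ is uniform on $(\eta_0/2,\eta_0)$. Put $X_+=\max(X_*,V,U)$. Then $\bF_+\ge p$ on $[0,1)$, and
\begin{equation}\label{plus}
\bF_+(x)=\bF_*(x)+\varepsilon h(x)F_*(x),\qquad x\ge1.
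\end{equation}
So $F_+\in\mathcal H_\xi$, and \eqref{super} needs checking only for $x\ge1$.

If all $n$ copies $V_i$ vanish, then $S_+\le S_*+n\eta_0$. By \eqref{eigen2}, for $x\ge1$,
\begin{equation}\label{split}
\bG_+(\lambda x)\le\bF_*(\lambda'x/\Lambda)+Q(\lambda x),\qquad Q(y)=\PP(S_+>y,\ \max_iV_i>0).
\end{equation}
Clearly $Q\le n\varepsilon(1+A)$. For a better bound at large $y$, put $W_i=S_*+n+\sum_{l\ne i}V_l$. This variable is independent of $V_i$. Since $\PP(V>x)\le x^{-\beta}$, its mean is at most a constant $w$ that depends on neither $A$ nor $\varepsilon$. If $S_+>y$ and $S_*+n\le y/2$, then $V_i>\max(y-W_i,y/2n)$ for some $i$. For $y>2n$ the mean value theorem now gives
\begin{align*}
Q(y)&\le n\varepsilon\bigl\{h(y)+w\,|h'(y/2n)|+(1+A)\,\PP(S_*+n>y/2)\bigr\}\\
&=n\varepsilon\bigl\{y^{-\beta}+(A+b+o(1))\,y^{-\beta-1}\bigr\}.
\end{align*}
Here $b=w\beta(2n)^{\beta+1}$, and the term $o(1)$ does not depend on $\varepsilon$.

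Fix $A>b/(\lambda-1)$. Since $n\lambda^{-\beta}\le1$ and $(A+b)/\lambda<A$, there is $x_0$, independent of $\varepsilon$, such that $Q(\lambda x)\le\varepsilon h(x)F_*(x)$ for $x\ge x_0$. On $[1,x_0]$ the function $\bF_*(x)-\bF_*(\lambda'x/\Lambda)$ is continuous and positive. Choose $\varepsilon$ so small that $n\varepsilon(1+A)$ is below its minimum. Then \eqref{plus} and \eqref{split} give $\bG_+(\lambda x)\le\bF_+(x)$ for all $x\ge1$.

This proves (i). Indeed, the strict inequality follows from Theorem~\ref{thm1}, and for $\xi\le\xi_*$ we may take $\lambda$ arbitrarily close to $\Lambda$.

\emph{Step 2: an exact solution.}
Now let $\xi>\xi_*$ and $\lambda=n^\xi$. Choose $0<\eta\le\eta_0/2$ with $1-\exp(-\varepsilon\eta^{-\beta})>p$. For a loss distribution $F$, let $\Psi F$ be the distribution with tail
\[
1-(1-p)x/\eta\quad(0\le x<\eta),\qquad\quad p\wedge\bG(\lambda x)\quad(x\ge\eta).
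\]
The map $\Psi$ preserves $\st$, and $\Psi F_+\st F_+$ by Step~1.

Let $F_0$ have the same tail as above on $[0,\eta)$, and tail $p\wedge(1-\exp(-\varepsilon x^{-\beta}))$ on $[\eta,\infty)$. Then $F_0\st F_+$. From $\bG_0\ge1-F_0^n$ and $\lambda^\beta=n$ we get $F_0\st\Psi F_0$. So the iterates $\Psi^jF_0$ increase to a distribution $F\st F_+$.

Realize the iterates by an increasing sequence of random variables. This shows that their tails, and the tails of their $n$-fold convolutions, increase pointwise to $\bF$ and $\bG$. Hence $\Psi F=F$. Moreover $\bF(\eta)=p$, since $F_0\st F$. It follows that $p\wedge\bF(x)=p\wedge\bG(\lambda x)$ for all $x\ge0$. Thus $C_F=n^{\xi-1}$ on $(1-p,1)$.

\emph{Step 3: regularity.}
On $[0,\eta]$ the measure $F$ is uniform with mass $1-p$. On $(\eta,\infty)$ it is dominated, as a measure, by the law of $S/\lambda$. The mass $m$ of its singular part therefore satisfies $m\le p$ and $m\le m^n$. So $m=0$.

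Write $\bF(x)=\varepsilon x^{-\beta}+\omega(x)x^{-\beta-1}$. Since $F_0\st F\st F_+$ and $\beta>1$, the function $\omega$ is bounded on $[1,\infty)$. The events $\{S>y,\ S-X_i\le y/2\}$ are disjoint. On the rest of $\{S>y\}$, two summands exceed $y/2n$. With $Z'=S-X_1$ we obtain
\[
\bG(y)=n\,\E\bigl[\bF(y-Z');\,Z'\le y/2\bigr]+O(y^{-2\beta}).
\]
For large $x$ we have $\bF(x)=\bG(\lambda x)$. As $\E Z'<\infty$, dominated convergence yields
\[
\lambda\,\omega(x)=\varepsilon\beta\,\E Z'+\E\bigl[\omega(\lambda x-Z');\,Z'\le\lambda x/2\bigr]+o(1).
\]
Taking upper and lower limits gives $\omega(x)\to\varepsilon\beta\,\E Z'/(\lambda-1)>0$. Hence $F\in\mathcal H_\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
In parts (i) and (ii) we take $F=F_*$ and $\beta=1/\xi_*$. We write $X_i=B_iY_i$, where the $Y_i$ are copies of $Y_*$. By \eqref{eigen2} and Lemma~\ref{lem:atoms}, $\Lambda X_1$ has the law of $S\,1_{\{S>\Lambda\}}$. All moments are finite and $\Lambda^\beta=n$, so
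\begin{equation}\label{balance}
\E\Bigl[S^\beta-\sum_{i=1}^nX_i^\beta\Bigr]=\E\bigl[S^\beta;\,S\le\Lambda\bigr].
\end{equation}

(i) The bound $\Lambda\ge\lambda_0$ is part of Lemma~\ref{lem:exist}. The other claim reads $2^\beta\le2+2/p$, and is trivial for $\beta\le2$. Let $\beta>2$. The function $(\sum x_i)^\beta-\sum x_i^\beta$ is non-decreasing in each variable, and $X_i\ge B_i$. Convexity of $x^{\beta-1}$ gives $k^\beta-k\ge(2^\beta-2)\binom k2$ for integers $k\ge0$. So the left-hand side of \eqref{balance} is at least
\[
\E[N^\beta-N]\ge(2^\beta-2)\tbinom n2p^2.
\]
The right-hand side is at most $n\,\PP(0<S\le\Lambda)\le n(n-1)p$. The claim follows.

(ii) Let $p\to0$ with $n$ fixed. Applying \eqref{first} to Pareto distributions with small $\xi$ shows that $\Lambda\to1$, so $\beta\to\infty$. By (i), $p=O(2^{-\beta})$.

Put $\zeta=Y_1^\beta$. Iterating $F_*(x)\le F_*(\Lambda x)^n$ from $x=1$ gives $\bF_*(\Lambda^j)\le-n^{-j}\log(1-p)$. For $p\le1/2$ it follows that
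\begin{equation}\label{zeta}
\PP(\zeta>z)\le2n/z,\qquad z>0.
\end{equation}
Thus $\zeta^a$ is uniformly integrable for each fixed $a\in(0,1)$. Also $\E Y_1=O(1)$ and $\E Y_1^{\beta-1}\le2n\beta$.

If $N\ge2$, then $S\ge2$. So \eqref{eigen2} gives, for $1\le z<2^\beta/n$,
\[
\PP(\zeta>z)=n(1-p)^{n-1}\,\PP(\zeta>nz)+\PP(N\ge2)/p.
\]
Taking $z=1$ shows that $\PP(\zeta\le n)\to1-1/n$. Taking differences shows that, for fixed $j$ and small $p$, the law of $n^{-j}\zeta$ on $(1,n]$ is $(n(1-p)^{n-1})^{-j}$ times the law of $\zeta$ on $(1,n]$. Let $\zeta_0$ be distributed as $\zeta$ given $\zeta\le n$. Summing over $j$ and using \eqref{zeta}, we get
\begin{equation}\label{root}
\E\sqrt\zeta=\bigl(1+n^{-1/2}\bigr)\,\E\sqrt{\zeta_0}+o(1).
\end{equation}
Once $\Lambda<2$, the right-hand side of \eqref{balance} equals
\begin{equation}\label{rhs}
np(1-p)^{n-1}\,\E[\zeta;\,\zeta\le n]=(n-1)\,p\,\E\zeta_0+o(p).
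\end{equation}

The left-hand side of \eqref{balance} is $\sum_{k=2}^n\PP(N=k)\,d_k$, where
\[
d_k=\E\bigl[(Y_1+\dots+Y_k)^\beta-Y_1^\beta-\dots-Y_k^\beta\bigr].
\]
The mean value theorem gives $d_k\le\beta k^{\beta+1}\,\E Y_1^{\beta-1}\,\E Y_1=O(\beta^2k^\beta)$. For $k\ge3$ the $k$th term is therefore $O(p\beta^2(k2^{1-k})^\beta)=o(p)$.

For $k=2$, put $z_i=y_i^\beta$ and $g=2^{-\beta}\{(y_1+y_2)^\beta-y_1^\beta-y_2^\beta\}\ge0$. As $\beta\to\infty$, we have $g\to\sqrt{z_1z_2}$ uniformly for $(z_1,z_2)$ in compact subsets of $[1,\infty)^2$. By symmetry assume $t=y_1/y_2\ge1$.
\begin{itemize}
\item If $t\le3$, then $(1+t)/2\le t^{3/4}$, so $g\le z_1^{3/4}z_2^{1/4}$. This bound is uniformly integrable by \eqref{zeta}.
\item If $t>3$, then $g\le\beta(2/3)^\beta y_1^{\beta-1}y_2$. This bound has expectation $O(\beta^2(2/3)^\beta)=o(1)$.
\end{itemize}
Hence $2^{-\beta}d_2=(\E\sqrt\zeta)^2+o(1)$. Together with \eqref{balance}, \eqref{root} and \eqref{rhs}, this gives
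\[
p\,2^\beta=\frac{2}{(1+\sqrt n)^2}\cdot\frac{\E\zeta_0}{(\E\sqrt{\zeta_0})^2}+o(1).
\]
Let $m=\E\sqrt{\zeta_0}$. Since $1\le\sqrt{\zeta_0}\le\sqrt n$,
\[
m^2\le\E\zeta_0\le(1+\sqrt n)\,m-\sqrt n\le\frac{(1+\sqrt n)^2}{4\sqrt n}\,m^2,
\]
and (ii) follows.

(iii) We apply Lemma~\ref{lem:es} to a shifted exponential variable. Put
\[
\lambda=\lambda_0+26,\qquad L=\log(1/p)\ge\log4,\qquad R=\max\bigl(L,\sqrt{\lambda L}\bigr).
\]
Let $q=\VaR_{1-p}(N)$ and $\tau_k=\PP(N\ge k)$. Then $q\le\lambda_0$, $q\le n-1$ and $0<\tau_{q+1}\le p<\tau_q$. Let $\kappa=\log(\tau_q/\tau_{q+1})>0$. The binomial probabilities are log-concave, and hence so are their tail sums. Thus $\tau_{k+1}\le e^{-\kappa}\tau_k$ for $k\ge q$, and the reverse inequality holds for $k\le q$.

The first inequality gives $\E(N-q-j)^+\le e^{-\kappa j}\,\E(N-q)^+$ for integers $j\ge0$. Taking $x=q+\lceil t/\kappa\rceil$ in \eqref{esbounds}, we obtain
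\begin{equation}\label{esN}
\ES_{1-pe^{-t}}(N)\le\lambda_0+1+t/\kappa,\qquad t\ge0.
\end{equation}
The reverse inequality gives $p\ge e^{-\kappa(q+1-k)}\tau_k$ for $0\le k\le q$. We deduce that
\begin{equation}\label{kappa}
1/\kappa\le6.4\,\lambda/R.
\end{equation}
If $\lambda\le L$, take $k=0$ to get $\kappa\lambda\ge\kappa(q+1)\ge L=R$. If $\lambda>L$, take $k=\lfloor np\rfloor$. Then $\tau_k\ge1/2$ \citep{KB}, so $k\le q$ and $\kappa(q+2-np)\ge L-\log2\ge L/2$. Bernstein's inequality \citep[Chapter~2]{BLM} states that
\begin{equation}\label{bern}
\PP\bigl(N>np+\sqrt{2npt}+t/3\bigr)\le e^{-t},\qquad t>0.
\end{equation}
It gives $q+2-np\le\sqrt{2\lambda L}+L/3+2\le3.2R$. As $R^2=\lambda L$ in this case, \eqref{kappa} follows.

Let $\theta=R/10$ and $Y=1+(E-1)/\theta$, with $E$ standard exponential. Then $\E Y=1$ and $\ES_{1-e^{-t}}(Y)=1+t/\theta$. For copies $Y_i$ of $Y$ write $\sum_iB_iY_i=N+W$. Take $\sigma=L/20\le\theta/2$. Since $e^{-x}/(1-x)\le1+x^2$ on $[0,1/2]$,
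\[
\log\E e^{\sigma W}\le np(\sigma/\theta)^2\le\lambda L^2/(4R^2)\le L/4.
\]
By \eqref{esbounds}, $\ES_{1-pe^{-t}}(W)\le25+20t/L$. Moreover $\lambda L/R=\min(\lambda,\sqrt{\lambda L})\ge6$, because $\lambda\ge27$. So $20/L\le3.4\,\lambda/R$. Subadditivity, \eqref{esN} and \eqref{kappa} now give
\[
\ES_{1-e^{-t}}(\T Y)\le\lambda_0+26+9.8\,\lambda t/R\le\lambda(1+t/\theta),\qquad t\ge0.
\]
Thus $\T Y\icx\lambda Y$, and Lemma~\ref{lem:es} yields $\Lambda\le\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Write $\Lambda(p)$ for $\Lambda$, and let $p<p'$. The optimal distribution for $p'$ has risk concentration $\Lambda(p')/n$ on $(1-p,1)$. It is not optimal for $p$, since its atom at zero is $1-p'$. Hence $\Lambda(p)<\Lambda(p')$.

Let $p_j\to p\in(0,1)$. In the proof of Lemma~\ref{lem:exist}, one set $\mathcal K$ serves for all $p_j$. Every subsequence has a further subsequence along which the fixed points converge in $\mathcal K$ and $\Lambda(p_j)$ converges to some $\lambda\ge1+p$. The relation $\T Y\overset{d}{=}\lambda Y$ passes to the limit, by convergence of quantile functions. This gives a solution of \eqref{eigen} with a finite exponential moment, so $\lambda=\Lambda(p)$. Thus $\Lambda$ is continuous.

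By Theorem~\ref{thm3}, $\xi_*\to0$ as $p\to0$. Since $\Lambda\ge np$, we have $\xi_*\to1$ as $p\to1$. The three cases, and the statement for $\xi\to0$, now follow from the three theorems.

Finally, $\Lambda\ge np$ gives $p_n(\xi)\le n^{\xi-1}$. Let $p=cn^{\xi-1}$ with $0<c<1$. By \eqref{bern}, $\lambda_0=np+O(\sqrt{np\log n}+\log n)$. Theorem~\ref{thm3}(iii) then gives $\Lambda(p)<n^\xi$ for large $n$, that is, $p_n(\xi)>cn^{\xi-1}$.
\end{proof}

\begin{proof}[Proof of the Addendum]
Fix $s\in(p/\sqrt2,p)$. Then $v=F^\leftarrow(1-s)$ is positive, since $C_F(1-s)<\infty$. Put $\alpha_0=1-p^2/2$ and $\alpha_j=\max(\alpha_{j-1}^n,1-s)$.

From $\PP(S\ge2v)\ge s^2>1-\alpha_0$ we get $2v\le G^\leftarrow(\alpha_0)\le\lambda F^\leftarrow(\alpha_0)$. From $G\le F^n$ we get $F^\leftarrow(\alpha_{j-1})\le G^\leftarrow(\alpha_j)\le\lambda F^\leftarrow(\alpha_j)$. For $j=\lceil\log_n(4/p)\rceil$ we have $\alpha_0^{n^j}\le e^{-2p}\le1-p$, so $\alpha_j=1-s$. Hence $2\le\lambda^{j+1}$, which is the first claim. The second follows from $\PP(N\ge2)\le\binom n2p^2$.
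\end{proof}

\begin{thebibliography}{99}

\bibitem[Albrecher et~al.(2010)]{AHK}
Albrecher, H., Hipp, C., Kortschak, D., 2010. Higher-order expansions for compound distributions and ruin probabilities with subexponential claims. Scandinavian Actuarial Journal 2010, 105--135.

\bibitem[Aldous and Bandyopadhyay(2005)]{AB}
Aldous, D.J., Bandyopadhyay, A., 2005. A survey of max-type recursive distributional equations. Annals of Applied Probability 15, 1047--1110.

\bibitem[Asmussen et~al.(2017)]{AHLT}
Asmussen, S., Hashorva, E., Laub, P.J., Taimre, T., 2017. Tail asymptotics of light-tailed Weibull-like sums. arXiv:1712.04070.

\bibitem[Berestycki and Nirenberg(1991)]{BN}
Berestycki, H., Nirenberg, L., 1991. On the method of moving planes and the sliding method. Boletim da Sociedade Brasileira de Matem\'atica 22, 1--37.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

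\bibitem[Chen et~al.(2026a)]{CCLTY}
Chen, Y., Cheung, K.C., Ling, H.K., Tang, Q., Yam, S.C.P., 2026a. Asymptotic diversification of Value-at-Risk with heterogeneous tails. arXiv:2611.41694.

\bibitem[Chen et~al.(2025)]{CEW}
Chen, Y., Embrechts, P., Wang, R., 2025. An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. Operations Research 73.

\bibitem[Chen et~al.(2026b)]{CLW}
Chen, Y., Lin, L., Wang, R., 2026b. Universal Value-at-Risk superadditivity. arXiv:2606.22884.

\bibitem[Das and Kratz(2017)]{DK}
Das, B., Kratz, M., 2017. Diversification benefits under multivariate second order regular variation. arXiv:1704.02609.

\bibitem[Degen et~al.(2010)]{DLS}
Degen, M., Lambrigger, D.D., Segers, J., 2010. Risk concentration and diversification: second-order properties. Insurance: Mathematics and Economics 46, 541--546. arXiv:0910.2367.

\bibitem[Derrida and Retaux(2014)]{DR}
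Derrida, B., Retaux, M., 2014. The depinning transition in presence of disorder: a toy model. Journal of Statistical Physics 156, 268--290.

\bibitem[Kaas and Buhrman(1980)]{KB}
Kaas, R., Buhrman, J.M., 1980. Mean, median and mode in binomial distributions. Statistica Neerlandica 34, 13--18.

\bibitem[Krein and Rutman(1948)]{KR}
Krein, M.G., Rutman, M.A., 1948. Linear operators leaving invariant a cone in a Banach space. Uspekhi Matematicheskikh Nauk 3(1), 3--95.

\bibitem[Lemmens and Nussbaum(2012)]{LN}
Lemmens, B., Nussbaum, R., 2012. Nonlinear Perron--Frobenius Theory. Cambridge University Press.

\bibitem[Mao and Hu(2013)]{MH}
Mao, T., Hu, T., 2013. Second-order properties of risk concentrations without the condition of asymptotic smoothness. Extremes 16, 383--405.

\bibitem[Mohammed(2025)]{Moh}
Mohammed, N., 2025. VaR at its extremes: impossibilities and conditions for one-sided random variables. arXiv:2512.07787.

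\bibitem[Rockafellar and Uryasev(2002)]{RU}
Rockafellar, R.T., Uryasev, S., 2002. Conditional value-at-risk for general loss distributions. Journal of Banking and Finance 26, 1443--1471.

\bibitem[Shaked and Shanthikumar(2007)]{SS}
Shaked, M., Shanthikumar, J.G., 2007. Stochastic Orders. Springer, New York.

\bibitem[van Doorn(1991)]{vD}
van Doorn, E.A., 1991. Quasi-stationary distributions and convergence to quasi-stationarity of birth-death processes. Advances in Applied Probability 23, 683--700.

\end{thebibliography}
\end{document}
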